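# Distributed Least Squares Solver with a Convergence Rate Independent of the Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ nodes, each holding one equation of a full-column-rank linear system in $m$ unknowns, that seek the least squares solution over a uniformly strongly connected sequence of directed graphs. We propose a randomized solver in which nodes pass equations to their neighbors and orthogonalize the ones they hold. We assume exact arithmetic, reliable links, and a graph sequence independent of the random choices. On balanced graphs of bounded degree, a node stores $O(m)$ numbers and a message has at most $2m+1$.

The solver converges exponentially for every positive step-size. Once the step-size exceeds a threshold set by the smallest singular value, the number of rounds is bounded by the meeting time of two random walks, times a logarithm of the step-size, accuracy and problem parameters. For doubly stochastic weights, this matches the worst-case time of linear averaging up to that logarithm. On a fixed graph with slowly growing step-sizes, we find the mean-square rate exactly. It is the same for almost every over-determined system, and no system is slower. We also show that linear time-invariant solvers with local coefficients and an eigenvalue at one of fixed multiplicity cannot have a data-independent rate. A variant of the solver reaches the exact solution in finite time almost surely.

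## 1. Introduction

In a network linear equation, each node knows one row of a system and all nodes must find its solution by local communication. Consistent systems can be solved by projections and consensus (Mou et al., 2015). Over-determined systems are harder, because their least squares solution generally satisfies none of the local equations. Wang et al. (2019) gave an exponentially convergent solver for fixed undirected graphs. Yang et al. (2020), whose work is our starting point, applied gradient tracking to the problem. They found its critical step-size on undirected graphs, proved convergence for small step-sizes on directed graphs, and added a finite-time mechanism for fixed graphs. Time-varying directed graphs, singled out as a difficulty by Liu et al. (2017), can be handled by gradient tracking with small step-sizes (Nedić et al., 2017).

These iterations use states and messages of size $O(m)$, but they slow down as the equations become ill-conditioned. Even for optimal first-order methods, the number of rounds per digit is a network factor times $\sqrt\kappa$, where $\kappa$ is the condition number (Scaman et al., 2017; Kovalev et al., 2021).

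The known remedies pay in the dimension instead. Averaging the normal equations needs states and messages of order $m^2$ (Xiao et al., 2005). Gossip-based factorizations run complete averaging procedures for each of the $m$ columns (Straková et al., 2012; see also Prikopa and Gansterer, 2020). The finite-time mechanism of Yang et al. needs a fixed graph and a stored trajectory of up to order $Nm$ states. For time-varying networks and messages of size $O(m)$, the guarantees we know exceed the averaging time by a factor of order $\min\{\sqrt\kappa,m\}$ or more.

We ask whether a solver with about the memory and bandwidth of gradient tracking can converge at a rate set by the network alone. Our results are the following.

- We give such a solver for uniformly strongly connected digraphs. It has no critical step-size. For a large enough step-size it needs $O(\tau)$ rounds per digit, where $\tau$ is the meeting time of two random walks, and the data enter only through a logarithm (Theorem 1). For doubly stochastic weights, our bound on $\tau$ has the same order as the tight worst-case bound of Nedić et al. (2009) for linear averaging. In that worst case, the factor $\min\{\sqrt\kappa,m\}$ is replaced by a logarithm.

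- On every fixed strongly connected digraph, with slowly growing step-sizes, we determine the mean-square rate for almost every over-determined system. It is the spectral radius of a matrix built from the weights only, and it bounds the rate for all systems (Theorem 2).

- We show that the linear time-invariant framework of Yang et al. admits no such solver, whatever the state dimension and however the coefficients depend on local data (Theorem 3).

- We give a variant that reaches the exact solution in finite time on time-varying digraphs, without storing trajectories (Theorem 4).

The idea is to change the equations while preserving their least squares solution. Local orthogonal transformations drive the system towards one that is both consistent and orthogonal, and the expected progress obeys an exact identity (Proposition 2).

Several ingredients are classical. Orthogonalizing rows by rotations is the one-sided Jacobi method (Hestenes, 1958), which Brent and Luk (1985) implemented on processor arrays. With uniformly random pivots in a centralized setting, its off-diagonal mass is known to decay at a matrix-independent rate; see Detherage and Shah (2025). Triangularization by local rotations goes back to Gentleman and Kung (1981). For $m=1$, our equations merge like the tokens of Saligrama and Alanyali (2011). We also use the push-sum weights of Kempe et al. (2003). To our knowledge, the solver, the identity on general graph sequences and the resulting rates are new.

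Section 2 sets up the problem, Section 3 states the convergence results, and Section 4 treats finite-time computation. Sections 5 and 6 contain examples and conclusions. The proofs are in the appendices.

## 2. Problem Formulation

Let $N\ge2$. Node $i\in\{1,\dots,N\}$ initially knows only the equation $h_i^\top y=z_i$, which is row $i$ of the system $Hy=z$ with unknown $y\in\mathbb R^m$.

**Assumption 1.** $\operatorname{rank}H=m$.

Every node is to compute $y^*=(H^\top H)^{-1}H^\top z$. We write $\lambda$ and $\Lambda$ for the smallest and largest eigenvalues of $H^\top H$, and set
$$\kappa=\Lambda/\lambda,\qquad R=\|z-Hy^*\|.$$

Communication in round $t=0,1,\dots$ is described by a matrix $Q(t)=[q_{ij}(t)]$. Node $j$ knows column $j$ and can send a message to node $i$ whenever $q_{ij}(t)>0$.

**Assumption 2.** The sequence $Q(t)$ is fixed before the nodes make their random choices. There are $\eta>0$ and an integer $B\ge1$ such that:

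1. each $Q(t)$ is column stochastic with positive diagonal, and its positive entries are at least $\eta$;
2. the union of the graphs of any $B$ consecutive matrices is strongly connected.

Define the push-sum weights by $\phi(0)=\mathbf 1$ and $\phi(t+1)=Q(t)\phi(t)$. They sum to $N$. All entries of a product of $(N-1)B$ consecutive matrices are at least $\eta^{(N-1)B}$, so $\phi_{\min}=\inf_{i,t}\phi_i(t)>0$. For doubly stochastic weights, $\phi_i(t)\equiv1$.

A *walk* moves from $j$ to $i$ in round $t$ with probability $q_{ij}(t)$. The *meeting time* $\tau$ is the least integer with the following property: for all $t,k,l$, two independent walks started at nodes $k,l$ at time $t$ share a node at one of the times $t+1,\dots,t+\tau$ with probability at least $1/2$. The next proposition is proved in Appendix B.

**Proposition 1.** *Under Assumption 2, $\tau$ is finite. If the matrices are also doubly stochastic, let*
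$$v(u)=\sup_{t,k}\Big\|\big[Q(t+u-1)\cdots Q(t)\big]_{\cdot k}-\tfrac1N\mathbf 1\Big\|^2,\qquad G=\sum_{u\ge0}v(u),$$
*where $[\,\cdot\,]_{\cdot k}$ denotes column $k$. Then*
$$N/2\le\tau\le15NG\le135\,BN^2/\eta .\tag{1}$$

## 3. Convergence Results

### 3.1 The Algorithm

At time $t$, node $i$ keeps the weight $\phi_i(t)$, an estimate $x_i(t)\in\mathbb R^m$, and a possibly empty list of equations $A_i(t)y=b_i(t)$. The rows of $A_i(t)$ are nonzero and mutually orthogonal. The initial estimate is arbitrary. The initial list is the node's own equation, or is empty if $h_i=0$. The step-sizes satisfy $0<\alpha_1\le\alpha_2\le\cdots$.

**Algorithm 1.** Round $t$ has three steps.

*Step 1 (pass).* Node $j$ moves each of its equations to one node, possibly itself. Given the past, each equation goes to node $i$ with probability $q_{ij}(t)$, and different nodes choose independently. Node $j$ also sends $x_j(t)$ and $q_{ij}(t)\phi_j(t)$ to each out-neighbor $i$.

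*Step 2 (rotate).* Node $i$ stacks the equations it now holds as $\tilde Ay=\tilde b$. By a singular value decomposition, it finds an orthogonal matrix $U$ such that $U\tilde A$ has orthogonal rows. Its new list is $U\tilde Ay=U\tilde b$, without the equations whose left side is zero.

*Step 3 (estimate).* Node $i$ computes $\phi_i(t+1)$ and
$$\bar x_i=\sum_j\frac{q_{ij}(t)\phi_j(t)}{\phi_i(t+1)}\,x_j(t),\qquad
x_i(t+1)=\bar x_i-\sum_{(a,b)}\frac{\alpha_{t+1}(a^\top\bar x_i-b)}{1+\alpha_{t+1}\|a\|^2}\,a,\tag{2}$$
where the last sum runs over the equations $a^\top y=b$ in its new list.

The choices made within one node in Step 1 may be dependent. This freedom can be used to control memory.

**Remark 1 (balanced graphs).** Suppose that in every round each node has as many in-neighbors as out-neighbors, and fewer than $\Delta$ of each, not counting itself. Give every node $\Delta$ slots, each holding at most one equation. A node assigns distinct, uniformly random slots to its out-neighbors, sends their contents, and refills them with what it receives.

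This realizes Step 1 with weight $1/\Delta$ on each edge, so $Q(t)$ is doubly stochastic and $\eta=1/\Delta$. A node never holds more than $\Delta$ equations. A message consists of an estimate and at most one equation, hence at most $2m+1$ numbers, against $2m$ for gradient tracking. Pairwise gossip and directed rings need only $\Delta=2$.

**Remark 2 (general digraphs).** The network never contains more than $N$ equations. If all equations are routed independently, we may attach them to distinct members of a family of $N$ independent walks, one started at each node. Node $i$ therefore holds at most $\phi_i(t)$ equations on average, and holds $k$ or more with probability at most $\phi_i(t)^k/k!$.

If a bound $\bar N\ge N$ is known, the mean load can be kept at most $2$ on every digraph. Put $c=1/\bar N$ and $\phi'_j=1-c+c\phi_j$, and use the weights
$$q'_{ij}=\big(c\,q_{ij}\phi_j+(1-c)\mathbf 1_{\{i=j\}}\big)/\phi'_j .$$
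They satisfy Assumption 2 with a smaller $\eta$, and their push-sum weights are $\phi'_i\le2$. Our results then apply with the meeting time of $Q'$.

### 3.2 Time-varying Graphs

Let $r_i(t)=b_i(t)-A_i(t)y^*$ and $g_i(t)=A_i(t)^\top r_i(t)$. Thus $-g_i(t)$ is the gradient at $y^*$ of the current cost of node $i$. Let $p_{kl}(t)$ be the probability that independent walks started at $k\ne l$ at time $0$ have not met by time $t$. The following identities, proved in Appendix C, explain why the algorithm works.

**Proposition 2.** *Under Assumptions 1 and 2, for every $t\ge0$,*
$$\mathbb E\sum_{i\ne j}\|A_i(t)A_j(t)^\top\|_F^2=\sum_{k\ne l}(h_k^\top h_l)^2\,p_{kl}(t),\tag{3}$$
$$\mathbb E\sum_i\|g_i(t)\|^2=-\sum_{k\ne l}g_k(0)^\top g_l(0)\,p_{kl}(t).\tag{4}$$

By (3), equations at different nodes become orthogonal. By (4), every local gradient at $y^*$ tends to zero, so no gradient needs to be tracked.

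We measure the error and the initial scale by
$$J(t)=\frac1N\sum_i\phi_i(t)\,\mathbb E\|x_i(t)-y^*\|^2,\qquad C_0=\max_i\|x_i(0)-y^*\|+\frac R{\sqrt\lambda}.$$
Our main result is proved in Appendix D.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every constant step-size $\alpha>0$ and every $t\ge1$,*
$$J(t)\le128\,m\kappa^2(1+\alpha\lambda)^2\,t^4\,\theta^{t/\tau}\,C_0^2,\qquad
\theta=\frac12+\frac1{2(1+\alpha\lambda/2)^2}<1 .\tag{5}$$
*In particular, all estimates converge to $y^*$ almost surely.*

*(ii) If $\alpha\ge2/\lambda$, then $\theta\le5/8$. For $0<\varepsilon\le1$, we have $J(t)\le\varepsilon C_0^2$ whenever*
$$t\ge c_1\,\tau\log(m\tau\alpha\Lambda/\varepsilon),\tag{6}$$
*where $c_1$ is an absolute constant.*

*(iii) If $\alpha_t\to\infty$ and $\log\alpha_t=o(t)$, for example $\alpha_t=t$, then $\limsup_tJ(t)^{1/t}\le2^{-1/\tau}$.*

**Remark 3.** The step-size requires no information about the network. Part (ii) needs only a crude lower bound on $\lambda$, since too large an $\alpha$ costs a logarithm. For $\alpha=2/\lambda$ we have $\alpha\Lambda=2\kappa$. Part (iii) needs no information about the data.

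**Remark 4.** For doubly stochastic weights, (1) and (6) give
$$O\!\left(\frac{BN^2}{\eta}\log\frac{BN\alpha\Lambda}{\eta\varepsilon}\right)$$
rounds. Over the same class of weights, the iteration $x(t+1)=Q(t)x(t)$ needs $\Theta\big((BN^2/\eta)\log(1/\varepsilon)\big)$ rounds in the worst case to average one number per node (Nedić et al., 2009).

### 3.3 Fixed Graphs

Suppose that $Q(t)\equiv Q$. Index $Q\otimes Q$ by ordered pairs of nodes, and delete the rows and columns of the pairs $(i,i)$. Let $\rho_Q$ be the spectral radius of the remaining matrix. The next theorem, proved in Appendix E, gives the exact rate.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $Q(t)\equiv Q$, and let $\alpha_t\to\infty$ with $\log\alpha_t=o(t)$. Then*
$$\limsup_{t\to\infty}J(t)^{1/t}\le\rho_Q<1 .$$
*If $N>m$, equality holds in the first inequality for Lebesgue-almost every $(H,z)$ and all initial estimates.*

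Step 2 is nonlinear in the data. To see what this gains, consider a *local linear solver*
$$\xi(t+1)=M\xi(t),\qquad\xi(t)\in\mathbb R^n,\quad n\ge N.$$
Each coordinate of $\xi$ belongs to one node. The corresponding row of $M$ and entry of $\xi(0)$ are arbitrary functions of that node's equation. Each estimate is a linear function of $\xi(t)$ whose coefficients depend on the equation of the estimating node. All these functions may also depend on the graph, the node labels and a bound $\kappa_0$ on the condition number.

Both iterations of Yang et al. (2020) have this form. By their Lemmas 1 and 2, the eigenvalue $1$ is semisimple with multiplicity $m$ for all data. The following result is proved in Appendix F.

**Theorem 3.** *Let $N\ge m\ge2$. Suppose that, for all full-rank data with entries in $[0,1]$ and $\kappa\le\kappa_0$, a local linear solver converges to $y^*$ and its matrix $M$ has a semisimple eigenvalue $1$ of the same multiplicity. If all other eigenvalues have modulus at most $\rho<1$ for all these data, then*
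$$1-\rho\le96\,\kappa_0^{-1/(2n)}.$$

Thus, for any fixed state dimension, the time constant of such a solver grows at least as a power of the condition number.

## 4. Decentralized Finite-time Computation

Using triangular rather than orthogonal lists gives exact convergence. Call the index of the first nonzero coefficient of an equation its *level*.

**Algorithm 2.** Keep Step 1 and the weights $\phi_i$, and change the other steps as follows.

*Step 2′.* While two of its equations have the same level, node $i$ applies a plane rotation that annihilates the leading coefficient of one of them. It discards equations whose left side is zero.

*Step 3′.* Node $i$ copies the estimate of one node $j$, chosen independently of all other choices with probability $q_{ij}(t)\phi_j(t)/\phi_i(t+1)$. It then takes its equations in decreasing order of level. For an equation of level $k$, it resets coordinate $k$ of the estimate so that the equation holds.

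Remarks 1 and 2 apply unchanged. The next theorem is proved in Appendix G.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $0<\delta<1$. With probability at least $1-\delta$, Algorithm 2 satisfies $x_i(t)=y^*$ for every node $i$ and every*
$$t\ge2m\tau\left\lceil\log_2\frac{2mN^2}{\delta\,\phi_{\min}}\right\rceil .$$

**Remark 5.** This bound does not involve the entries of $H$ or $z$. The nodes need bounds on $\tau$, $N$ and $\phi_{\min}$ only to decide when to stop.

## 5. Examples

**Example 1 (directed ring).** Each node keeps an equation or passes it to its successor, each with probability $1/2$. The difference of two walks stays put with probability $1/2$ and changes by $\pm1$ with probability $1/4$ each. The walks meet when it reaches $0$ modulo $N$. Hence
$$\rho_Q=\tfrac12+\tfrac12\cos(\pi/N)=\cos^2\!\big(\pi/(2N)\big).$$
Averaging with the same weights has mean-square rate $\cos^2(\pi/N)$. For large $N$, the asymptotic cost per digit of least squares is therefore at most about four times that of averaging, for every $m$ and $\kappa$. Each node stores at most two equations.

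**Example 2 (an unbalanced digraph).** Take the column stochastic weights of Example 3 in Yang et al. (2020). Walks move uniformly along $1\to\{1,2\}$, $2\to\{2,4\}$, $3\to\{2,3\}$ and $4\to\{1,3,4\}$. Nodes $1$ and $3$ are symmetric, so the vector $(p_{12},p_{14},p_{13},p_{24})^\top$ is multiplied in each round by
$$\frac1{12}\begin{bmatrix}3&3&0&3\\4&2&2&2\\6&0&3&0\\4&4&0&2\end{bmatrix}.$$
The spectral radius of this matrix is $\rho_Q\approx0.793$.

**Example 3 (tori).** On a torus of fixed dimension $d$ with equal weights, $NG=\sum(1-\mu^2)^{-1}$, where the sum is over the eigenvalues $\mu\ne1$ of $Q$. Proposition 1 gives $\tau=O(N^2)$ for $d=1$, $\tau=O(N\log N)$ for $d=2$, and $\tau=O(N)$ for $d\ge3$. Averaging takes order $N^{2/d}$ rounds per digit, so the two agree up to a logarithm when $d\le2$.

## 6. Conclusions

Passing and rotating equations separates the convergence rate of distributed least squares from the conditioning of the data. The rate is governed by the meeting of two random walks, and on fixed graphs we have determined it exactly.

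The approach has costs. Equations leave their owners, links must be reliable, and rounding errors are not covered by our analysis. Moreover, $\tau\ge N/2$ for doubly stochastic weights. On rapidly mixing networks with $\min\{\sqrt\kappa,m\}\ll N$, earlier methods can therefore be faster. We leave open whether a comparably simple rule can replace $\tau$ by the mixing time plus a function of $m$ alone.

## Appendix A. Useful Lemmas

**Lemma 1** (Nedić et al., 2009, Lemmas 4 and 5 of the arXiv version). *Let Assumption 2 hold with doubly stochastic matrices, and let $V(x)$ be the sum of squared deviations of the entries of $x$ from their mean. Let $x'$ result from applying $B$ consecutive matrices to $x$, whose sorted entries are $x_{[1]}\ge\dots\ge x_{[N]}$. Then*
$$V(x)-V(x')\ge\frac\eta2\sum_{i<N}(x_{[i]}-x_{[i+1]})^2,\qquad V(x')\le\Big(1-\frac\eta{2N^2}\Big)V(x).$$

Moving equations, transforming them orthogonally, and discarding those with zero left side all preserve the relations
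$$\sum_iA_i^\top A_i=H^\top H,\qquad\sum_ig_i=0,\qquad\sum_i\|r_i\|^2\le R^2.\tag{A.1}$$
They hold initially, and hence at all times.

Put $\Phi_{ij}=\|A_iA_j^\top\|_F^2$ for $i\ne j$, $\Phi_{ii}=0$, and $\Phi_i=\sum_j\Phi_{ij}$.

**Lemma 2.** *Consider update (2) at node $i$ with step-size $\alpha$, all lists being taken after Step 2. Let $\bar e=\bar x_i-y^*$, let $e$ be the new error, and let $\gamma=(1+\alpha\lambda/2)^{-1}$. Then*
$$\|e\|\le\|\bar e\|+\sqrt\alpha R/2.\tag{A.2}$$
*Moreover, there are $d_{ij}\ge0$ such that*
$$\|A_ie\|\le\gamma\|A_i\bar e\|+d_{ii},\qquad\|A_je\|\le\|A_j\bar e\|+d_{ij}\quad(j\ne i),\tag{A.3}$$
$$\sum_jd_{ij}^2\le\Phi_i\Big[\Big(\frac\alpha2+\frac4\lambda\Big)\|\bar e\|^2+4\alpha^2R^2\Big].\tag{A.4}$$

**Proof.** The matrix $D=A_iA_i^\top$ is diagonal, and (2) reads
$$e=\bar e-A_i^\top w,\qquad w=\alpha(I+\alpha D)^{-1}(A_i\bar e-r_i).$$
Equivalently,
$$(I+\alpha A_i^\top A_i)e=\bar e+\alpha A_i^\top r_i.\tag{A.5}$$
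Since $\alpha\sqrt s/(1+\alpha s)\le\sqrt\alpha/2$ for $s\ge0$, we obtain (A.2) and
$$\|w\|\le\sqrt\alpha\|\bar e\|/2+\alpha R.$$
For $j\ne i$, we have $A_je=A_j\bar e-A_jA_i^\top w$, so we may take $d_{ij}=\sqrt{\Phi_{ij}}\,\|w\|$.

For $j=i$, we have
$$A_ie=(I+\alpha D)^{-1}(A_i\bar e+\alpha Dr_i).$$
By (A.1), $Dr_i=A_ig_i=-\sum_{j\ne i}A_iA_j^\top r_j$. Hence $\|Dr_i\|\le\sqrt{\Phi_i}R$.

Next, let $a^\top$ be a row of $A_i$, and put $s=\|a\|^2$. It is orthogonal to the other rows of $A_i$, so (A.1) gives
$$\lambda s\le\|Ha\|^2=s^2+\sum_{j\ne i}\|A_ja\|^2 .$$
If $s<\lambda/2$, then $\lambda s/2\le\sum_{j\ne i}\|A_ja\|^2$. The squared norms of all such rows therefore sum to at most $2\Phi_i/\lambda$. On every other row, $(I+\alpha D)^{-1}$ acts as a factor of at most $\gamma$. Thus we may take
$$d_{ii}=\sqrt{\Phi_i}\,\big(\sqrt{2/\lambda}\,\|\bar e\|+\alpha R\big).$$
Applying $(u+v)^2\le2u^2+2v^2$ to each $d_{ij}$ gives (A.4). ∎

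We also need an operator describing pairs of walks. For an $N\times N$ matrix $X$, let $\langle X\rangle$ be the sum of its entries. Let $\mathcal K_t^\gamma X$ be $Q(t)XQ(t)^\top$ with its diagonal multiplied by $\gamma^2$. Expanding over paths gives
$$\big\langle\mathcal K_{T-1}^{\gamma_T}\cdots\mathcal K_s^{\gamma_{s+1}}X\big\rangle=\sum_{k,l}X_{kl}\,\mathbb E_{k,l,s}\prod_{t=s+1}^T\gamma_t^{2I_t}.\tag{A.6}$$
Here the expectation is over two independent walks started at $k,l$ at time $s$, $I_t$ indicates that they share a node at time $t$, and $0^0=1$.

## Appendix B. Proof of Proposition 1

Two walks share a node after $(N-1)B$ rounds with probability at least $\eta^{(N-1)B}$, so $\tau$ is finite. Now let the weights be doubly stochastic.

**The bound $\tau\ge N/2$.** Walks with independent uniform starting points coincide at any given time with probability $1/N$. Averaging the definition of $\tau$ over starting points gives $1/2\le\tau/N$.

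**The bound on $G$.** We combine Lemma 1 with a Nash-type inequality. For a probability vector $x$, set
$$f_i=x_{[i]}-x_{[N]},\qquad S=\sum_{i<N}(f_i-f_{i+1})^2.$$
Then $V(x)\le\|f\|^2\le f_1$, and
$$f_1^2=\sum_{i<N}(f_i-f_{i+1})(f_i+f_{i+1})\le2\sqrt S\,\|f\|.$$
Hence $S\ge\|f\|^6/4\ge V(x)^3/4$.

Let $V_k$ be the value of $V$ for the law of a walk after $kB$ rounds. Lemma 1 gives $V_{k+1}\le V_k(1-\eta V_k^2/8)$. As long as $V_{k+1}>0$, this implies $V_{k+1}^{-2}\ge V_k^{-2}+\eta/4$. Therefore $V_k\le2/\sqrt{\eta k}$ for $k\ge1$.

Use this bound up to $k_0=\lceil N^2/\eta\rceil$, where it is at most $2/N$, and use the geometric bound of Lemma 1 afterwards. Both bounds are uniform in the starting node and time. Since $v$ is nonincreasing,
$$G\le B(1+4N/\eta+4N/\eta)\le9BN/\eta.$$

**The bound $\tau\le15NG$.** We use a standard count of coincidences. Note that $NG\ge Nv(0)\ge1$. Put $n=\lceil2NG\rceil$ and $L=\lceil NG\rceil$.

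After $u$ rounds, two walks coincide with probability within $v(u)$ of $1/N$, by the Cauchy–Schwarz inequality. For $u\ge n$, we have $v(u)\le G/n\le1/(2N)$. Let $Z$ count the coincidences after $n+1,\dots,n+L$ rounds. Then $\mathbb EZ\ge L/(2N)$. Conditioning on the first of them gives
$$\mathbb E[Z\mid Z>0]\le L/N+G\le2L/N.$$
Thus $\mathbb P(Z>0)\ge1/4$. Since $(3/4)^3<1/2$, we conclude that $\tau\le3(n+L)\le15NG$. ∎

## Appendix C. Proof of Proposition 2

Let $\Gamma_{ij}=g_i^\top g_j$ for $i\ne j$, and $\Gamma_{ii}=0$. For $i\ne j$, both $\Phi_{ij}$ and $\Gamma_{ij}$ are sums over pairs consisting of an equation $(a,b)$ at node $i$ and an equation $(a',b')$ at node $j$. The respective summands are
$$(a^\top a')^2\qquad\text{and}\qquad(a^\top a')(b-a^\top y^*)(b'-a'^\top y^*).$$

Step 2 preserves each $A_i^\top A_i$ and each $g_i$. It therefore changes neither $\Phi_{ij}=\operatorname{tr}(A_i^\top A_iA_j^\top A_j)$ nor $\Gamma_{ij}$, and we may evaluate both just after Step 1.

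An equation has only one destination, so each pair consists of two distinct equations. If they came from the same node, then $a^\top a'=0$ and the pair contributes nothing. Equations from nodes $k\ne l$ arrive at $i,j$ with probability $q_{ik}(t)q_{jl}(t)$. Writing $\mathcal F_t$ for the history up to time $t$, we obtain
$$\mathbb E[\Phi(t+1)\mid\mathcal F_t]=\mathcal K_t^0\Phi(t),\qquad\mathbb E[\Gamma(t+1)\mid\mathcal F_t]=\mathcal K_t^0\Gamma(t).$$
Now (A.6) gives (3). It also gives (4), because $\sum_ig_i=0$ implies $\sum_i\|g_i\|^2=-\langle\Gamma\rangle$. ∎

## Appendix D. Proof of Theorem 1

Fix $T\ge1$. Let $e_i(t)=x_i(t)-y^*$, $\gamma_t=(1+\alpha_t\lambda/2)^{-1}$ and $\beta=1+\alpha_T\lambda$. Let $d_{ij}(t)$ be given by Lemma 2 for the update that produces $x_i(t)$.

**The perturbations.** Each $\bar x_i$ is a convex combination of the previous estimates. By (A.2), in the first $T$ rounds,
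$$\|\bar x_i-y^*\|\le\max_j\|e_j(0)\|+T\sqrt{\alpha_T}R/2\le T\sqrt\beta\,C_0.$$
Also $\alpha_t/2+4/\lambda\le4\beta/\lambda$ and $\alpha_t^2R^2\le\beta^2C_0^2/\lambda$. Hence (A.4) gives
$$\sum_jd_{ij}(t)^2\le C_T\Phi_i(t),\qquad C_T=8\beta^2T^2C_0^2/\lambda,\qquad1\le t\le T.\tag{D.1}$$

**A recursion for the error.** Define nonnegative deterministic matrices by
$$X_{ij}(t)=\phi_i(t)\,\mathbb E\|A_j(t)e_i(t)\|^2,\qquad Y_{ij}(t)=\phi_i(t)\,\mathbb E\,d_{ij}(t)^2\quad(t\ge1),$$
and $Y(0)=X(0)$. In round $t$, the vector $\bar e_i=\bar x_i-y^*$ is $\mathcal F_t$-measurable, while
$$\mathbb E[A_j(t+1)^\top A_j(t+1)\mid\mathcal F_t]=\sum_lq_{jl}(t)A_l(t)^\top A_l(t).$$
By convexity of the squared norm,
$$\phi_i(t+1)\,\mathbb E\|A_j(t+1)\bar e_i\|^2\le\sum_{k,l}q_{ik}(t)q_{jl}(t)X_{kl}(t).$$
Together with (A.3) and Minkowski's inequality, this yields
$$\sqrt{X(t+1)}\le\sqrt{\mathcal K_t^{\gamma_{t+1}}X(t)}+\sqrt{Y(t+1)},\tag{D.2}$$
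where square roots and inequalities are entrywise.

Each operator $\mathcal K=\mathcal K_t^\gamma$ has nonnegative coefficients. By Minkowski's inequality, $\sqrt X\le\sum_s\sqrt{U_s}$ therefore implies $\sqrt{\mathcal KX}\le\sum_s\sqrt{\mathcal KU_s}$. Iterating (D.2), taking Frobenius norms and using (A.6), we get
$$\langle X(T)\rangle^{1/2}\le\sum_{s=0}^T\big(\sigma(s,T)\langle Y(s)\rangle\big)^{1/2},\qquad
\sigma(s,T)=\max_{k,l}\mathbb E_{k,l,s}\prod_{t=s+1}^T\gamma_t^{2I_t}.$$

**The resulting bound.** Let $p(s)=\max_{k\ne l}p_{kl}(s)$. From (3), (D.1), $\phi_i\le N$ and $\|HH^\top\|_F^2\le m\Lambda^2$, we obtain
$$\langle Y(s)\rangle\le Nm\Lambda^2C_T\,p(s).$$
This also holds for $s=0$, since $\langle X(0)\rangle\le N\Lambda C_0^2$. By (A.1), $\langle X(T)\rangle\ge N\lambda J(T)$. As $T+1\le2T$,
$$J(T)\le32\,m\kappa^2(1+\alpha_T\lambda)^2T^4C_0^2\max_{0\le s\le T}p(s)\sigma(s,T).\tag{D.3}$$

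Write $\sigma^\gamma$ for $\sigma$ when all $\gamma_t$ equal $\gamma$, and set $\theta=(1+\gamma^2)/2$. In each block of $\tau$ rounds, the walks meet with conditional probability at least $1/2$. Thus $\sigma^\gamma(s,T)\le\theta^{\lfloor(T-s)/\tau\rfloor}$. Since $p(s)\le\sigma^\gamma(0,s)$ and $\theta\ge1/2$,
$$p(s)\sigma^\gamma(s,T)\le4\theta^{T/\tau}.\tag{D.4}$$

For a constant step-size, (D.3) and (D.4) give (5). Almost sure convergence follows from $\sum_tJ(t)<\infty$ and $\phi_{\min}>0$. This proves (i).

If $\alpha\lambda\ge2$, then $\gamma\le1/2$ and $\kappa(1+\alpha\lambda)\le3\alpha\Lambda/2$. Hence $J(t)\le288\,m(\alpha\Lambda)^2t^4(5/8)^{t/\tau}C_0^2$, which proves (ii).

For (iii), fix $\gamma\in(0,1)$ and choose $t_0$ such that $\gamma_t\le\gamma$ for $t>t_0$. Then
$$\sigma(s,T)\le\gamma^{-2t_0}\sigma^\gamma(s,T).\tag{D.5}$$
The factor before the maximum in (D.3) is subexponential in $T$. Therefore $\limsup J(T)^{1/T}\le((1+\gamma^2)/2)^{1/\tau}$. Let $\gamma\to0$. ∎

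## Appendix E. Proof of Theorem 2

The number $p(t)$ is the largest column sum of the $t$-th power of the matrix defining $\rho_Q$. By Gelfand's formula,
$$\rho_Q=\lim_tp(t)^{1/t}\le2^{-1/\tau}<1.$$
Also $\rho_Q\ge q_{11}q_{22}>0$.

**Upper bound.** The operator $\mathcal K^\gamma$ no longer depends on time. Let $\rho(\gamma)$ be its spectral radius. Since $\mathcal K^0$ maps into the matrices with zero diagonal, $\rho(0)=\rho_Q$.

By (A.6), $\sigma^\gamma(s,T)$ is the norm of $(\mathcal K^\gamma)^{T-s}$ induced by the entrywise $\ell_1$ norm. For every $\epsilon>0$, it follows that, uniformly in $s$,
$$p(s)\sigma^\gamma(s,T)\le\sigma^\gamma(0,s)\sigma^\gamma(s,T)=O\big((\rho(\gamma)+\epsilon)^T\big).$$
Insert this and (D.5) in (D.3), take $T$-th roots, and let $T\to\infty$. Letting $\epsilon,\gamma\to0$ proves the upper bound, because the spectral radius is continuous.

**Equality.** By (A.5), $g_i=A_i^\top A_ie_i+(e_i-\bar e_i)/\alpha_t$. Since $\|A_i^\top A_i\|\le\Lambda$, $\alpha_t\ge\alpha_1$ and $\phi_{\min}>0$, there is a constant $C$ such that
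$$\mathbb E\sum_i\|g_i(t)\|^2\le C\big(J(t)+J(t-1)\big).$$
Let $\mathcal L$ be the set of arrays $(c_{kl})_{k\ne l}$ with
$$\limsup_t\Big|\sum_{k\ne l}c_{kl}p_{kl}(t)\Big|^{1/t}<\rho_Q.$$
This is a linear subspace. By (4), it suffices to show that $\Gamma(0)\notin\mathcal L$ for almost all data.

Choose $k\ne l$ with $\limsup p_{kl}(t)^{1/t}=\rho_Q$. Give these two nodes the equations $y_1=1$ and $y_1=-1$. Give $m-1$ other nodes the equations $y_2=0,\dots,y_m=0$, which is possible because $N>m$. Give any remaining nodes $0=0$. Then $y^*=0$, and the only nonzero entries of $\Gamma(0)$ are $\Gamma_{kl}=\Gamma_{lk}=-1$. As $p_{kl}=p_{lk}$, this array is not in $\mathcal L$.

Take a linear functional that vanishes on $\mathcal L$ but not on this array. Its value at $\Gamma(0)$ is a rational function of $(H,z)$ that is not identically zero. Its zero set has measure zero. ∎

## Appendix F. Proof of Theorem 3

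We use a rank argument of the kind common in communication complexity.

**The data.** For $a,b\in[0,1]$ with $a\ne b$, give node $1$ the equation $y_1+ay_2=1$. Give each node $i=3,\dots,m$ the equation $y_i=0$. Give the other $\nu=N-m+1$ nodes the equation $y_1+by_2=0$. Then $y_2^*=1/(a-b)$.

The leading $2\times2$ block of $H^\top H$ has determinant $\nu(a-b)^2$ and trace at most $\min\{4\nu,2N\}$. The remaining eigenvalues equal $1$. Hence $\kappa\le8N/(a-b)^2$, and the hypotheses apply whenever
$$|a-b|\ge\epsilon:=\sqrt{8N/\kappa_0}.$$

**A function of low rank.** Let $c^\top\xi(t)$ be the estimate of $y_2^*$ at node $1$. Write $\det(sI-M)=(s-1)^\mu\psi(s)$, where $\mu\ge1$ is the multiplicity of the eigenvalue $1$. Then
$$(1-\rho)^n\le|\psi(1)|\le2^n.$$
Consider the polynomial
$$P(s)=-\det\begin{bmatrix}sI-M&\xi(0)\\c^\top&0\end{bmatrix}=\det(sI-M)\,c^\top(sI-M)^{-1}\xi(0).$$
By the final value theorem, $(s-1)c^\top(sI-M)^{-1}\xi(0)\to y_2^*$ as $s\to1$. The coefficient of $(s-1)^{\mu-1}$ in $P$ is therefore
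$$F(a,b)=\psi(1)/(a-b).$$

In the bordered matrix, the rows belonging to node $1$ do not depend on $b$, and the other rows do not depend on $a$. Laplace expansion along the rows of node $1$ has at most $2^n$ terms. Extracting the coefficient of $(s-1)^{\mu-1}$ writes $F$ as a sum of at most $n2^n$ products of a function of $a$ and a function of $b$.

**The bound.** Let $K=4^n>n2^n$, and suppose first that $\epsilon\le1/(2K)$. Put $b_k=(k-1)/K$ and $a_k=b_k+\epsilon$ for $k=1,\dots,K$. For $k\ne l$, we have $|a_k-b_l|\ge1/(2K)\ge\epsilon$.

The $K\times K$ matrix $[F(a_k,b_l)]$ has rank at most $n2^n$, so it is singular and cannot be strictly diagonally dominant. Its diagonal entries have modulus at least $(1-\rho)^n/\epsilon$, and its other entries have modulus at most $2K\cdot2^n$. Therefore
$$(1-\rho)^n\le2K^22^n\epsilon=2\cdot32^n\epsilon.$$
If $\epsilon>1/(2K)$, this holds trivially. Finally, $2\sqrt{8N}\le3^n$ for $n\ge N\ge2$. Hence $(1-\rho)^n\le96^n\kappa_0^{-1/2}$. ∎

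## Appendix G. Proof of Theorem 4

Let $L=\lceil\log_2(2mN^2/(\delta\phi_{\min}))\rceil$, and divide time into blocks of $L\tau$ rounds. The relations (A.1) still hold.

**The first $m$ blocks.** Suppose that, at the start of block $k$, each level less than $k$ occurs at most once in the network. Those equations are never rotated again, so no new equation of level at most $k$ is created.

For $i\ne j$, let $Z_{ij}(t)$ indicate that both nodes hold an equation of level $k$, and set $Z_{ii}=0$. Each node holds at most one such equation, and different nodes route independently. Hence
$$\mathbb E[Z(t+1)\mid\mathcal F_t]\le\mathcal K_t^0Z(t).$$
By (A.6), level $k$ occurs twice at the end of the block with probability at most $N^22^{-L}$.

Thus, except with probability $mN^22^{-L}$, each level occurs at most once at time $T_1=mL\tau$. By (A.1), the remaining equations then form a nonsingular triangular $m\times m$ system with solution $y^*$. They are never modified again, and each of them performs a walk.

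**The next $m$ blocks.** Condition on such a state at time $T_1$, and let $T=2T_1$. Trace the estimate $x_i(T)$ back through the copies made in Step 3′. This gives a path $i_{T_1},\dots,i_T=i$ that is independent of the motion of the equations. By telescoping, a given path has probability
$$\frac{\phi_{i_{T_1}}(T_1)}{\phi_i(T)}\prod_{t=T_1}^{T-1}q_{i_{t+1}i_t}(t).\tag{G.1}$$

If coordinates $k+1,\dots,m$ of an estimate are correct, Step 3′ keeps them correct. Meeting the equation of level $k$ then corrects coordinate $k$. So $x_i(T)=y^*$ if the path meets the equations of levels $m,m-1,\dots,1$ in the $m$ successive blocks.

An independent walk from any starting node fails to do this with probability at most $m2^{-L}$. Summing (G.1) over all endpoints and all failing paths, we find that some node has $x_i(T)\ne y^*$ with probability at most $(N/\phi_{\min})\,m2^{-L}$.

Since $\phi_{\min}\le1$, the two failure probabilities sum to at most $\delta$. Once all estimates equal $y^*$, Step 3′ leaves them unchanged. ∎

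## References

Brent, R. P., Luk, F. T., 1985. The solution of singular-value and symmetric eigenvalue problems on multiprocessor arrays. SIAM Journal on Scientific and Statistical Computing 6 (1), 69–84.

Detherage, I., Shah, R., 2025. Matrix factorizations with uniformly random pivoting. Preprint.

Gentleman, W. M., Kung, H. T., 1981. Matrix triangularization by systolic arrays. In: Proc. SPIE 298, Real-Time Signal Processing IV, pp. 19–26.

Hestenes, M. R., 1958. Inversion of matrices by biorthogonalization and related results. Journal of the Society for Industrial and Applied Mathematics 6 (1), 51–90.

Kempe, D., Dobra, A., Gehrke, J., 2003. Gossip-based computation of aggregate information. In: Proc. 44th IEEE Symposium on Foundations of Computer Science, pp. 482–491.

Kovalev, D., Gasanov, E., Gasnikov, A., Richtárik, P., 2021. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. In: Advances in Neural Information Processing Systems 34.

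Liu, J., Morse, A. S., Nedić, A., Başar, T., 2017. Exponential convergence of a distributed algorithm for solving linear algebraic equations. Automatica 83, 37–46.

Mou, S., Liu, J., Morse, A. S., 2015. A distributed algorithm for solving a linear algebraic equation. IEEE Transactions on Automatic Control 60 (11), 2863–2878.

Nedić, A., Olshevsky, A., Ozdaglar, A., Tsitsiklis, J. N., 2009. On distributed averaging algorithms and quantization effects. IEEE Transactions on Automatic Control 54 (11), 2506–2517. arXiv:0711.4179.

Nedić, A., Olshevsky, A., Shi, W., 2017. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM Journal on Optimization 27 (4), 2597–2633.

Prikopa, K. E., Gansterer, W. N., 2020. Fault-tolerant least squares solvers for wireless sensor networks based on gossiping. Journal of Parallel and Distributed Computing 136, 52–62.

Saligrama, V., Alanyali, M., 2011. A token-based approach for distributed computation in sensor networks. IEEE Journal of Selected Topics in Signal Processing 5 (4), 817–832.

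Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., Massoulié, L., 2017. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: Proc. 34th International Conference on Machine Learning, pp. 3027–3036.

Straková, H., Gansterer, W. N., Zemen, T., 2012. Distributed QR factorization based on randomized algorithms. In: Parallel Processing and Applied Mathematics, LNCS 7203, pp. 235–244.

Wang, X., Zhou, J., Mou, S., Corless, M. J., 2019. A distributed algorithm for least squares solutions. IEEE Transactions on Automatic Control 64 (10), 4217–4222.

Xiao, L., Boyd, S., Lall, S., 2005. A scheme for robust distributed sensor fusion based on average consensus. In: Proc. 4th International Symposium on Information Processing in Sensor Networks, pp. 63–70.

Yang, T., George, J., Qin, J., Yi, X., Wu, J., 2020. Distributed least squares solver for network linear equations. Automatica 113, 108798. arXiv:1810.00156.
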